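# Parameterizing Mixed Ancestral Graphs by Reordering Regressions

Claude

*Autonomous unpublished manuscript*

## 1) Introduction

A mixed ancestral graph (MAG, now usually called a maximal ancestral graph) records the conditional independences that remain in a directed acyclic graph model after some variables are hidden and others are selected on. The same graph can be read as a system of linear equations with correlated errors. The main theorem of Richardson and Spirtes (1999, Theorem 3) connects the two readings: every positive definite covariance matrix that has the independences of a MAG is generated by its linear equations. (The journal version is Richardson and Spirtes 2002, Section 8.) The difficult step is to show that two errors are uncorrelated when no bidirected edge joins them. We give a proof of this step that computes no covariances. The variables are colored red and blue and orthogonalized in sequence, and the span of the red residuals turns out not to depend on the order. One order puts the first error in that span, and another makes the second error orthogonal to it.

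We begin with the definitions and two short facts about paths. We then prove the theorem, for MAGs with all three kinds of edges, using nothing beyond orthogonal projection. Next we derive the companion result that a linear MAG is a curved exponential family, with its dimension (Theorem 4 of the 1999 report). We end with an example and a comparison with earlier proofs.

## 2) Definition of MAGs

A **mixed graph** has a finite vertex set $V$, and at most one edge between any two distinct vertices. An edge is **directed** ($v\to w$), **bidirected** ($v\leftrightarrow w$) or **undirected** ($v - w$). If $v\to w$, then $v$ is a **parent** of $w$ and $w$ is a **child** of $v$. We call $v$ an **ancestor** of $w$ if $v=w$ or $v\to\cdots\to w$, and write $\mathrm{An}(S)$ for the set of ancestors of members of $S$. Let $U$ be the set of endpoints of undirected edges, and let $N=V\setminus U$.

Paths have no repeated vertices. An interior vertex of a path is a **collider** if both of its edges on the path have an arrowhead at it, and a **non-collider** otherwise. For $Z\subseteq V\setminus\{v,w\}$, a path between $v$ and $w$ is **m-connecting** given $Z$ if its colliders lie in $\mathrm{An}(Z)$ and its non-colliders lie outside $Z$. When there is no such path, $v$ and $w$ are **m-separated** given $Z$.

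A mixed graph is a **MAG** if:

- (M1) any two non-adjacent vertices are m-separated given some set;
- (M2) whenever $v$ is an ancestor of $w$ and adjacent to it, the edge is $v\to w$;
- (M3) no edge has an arrowhead at a vertex of $U$.

By (M2) there are no directed cycles. From now on $G$ is a fixed MAG.

## 3) M-Separation

A set of vertices is **closed** if it contains $U$ and the parents of all its members. By (M3), the set $C(v)=U\cup\mathrm{An}(\{v\})$ is closed. A **collider path** is a path with no non-colliders; a single edge is one.

Both lemmas of this section are known, and we prove just the cases that we need. The first is a case of the moralization criterion (Lauritzen *et al.* 1990; Richardson and Spirtes 2002, Section 3.6). The second is a case of the rerouting argument for inducing paths (Verma and Pearl 1990).

**Lemma 1:** Let $v,w$ be distinct vertices of a closed set $S$. If no collider path within $S$ joins them, then they are m-separated given $S\setminus\{v,w\}$.

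*Proof.* Suppose there is an m-connecting path. Its endpoints, its colliders and its vertices in $U$ all lie in $S$. From any other vertex we can follow directed edges along the path until we reach a collider or an endpoint, since by (M3) an arrowhead never meets an undirected edge. So the whole path lies in $S$. Its interior vertices are then all in the conditioning set, and must all be colliders, contrary to hypothesis. ∴

**Lemma 2:** If $i$ and $j$ are distinct and non-adjacent, then no path of bidirected edges within $\mathrm{An}(\{i,j\})$ joins them.

*Proof.* By (M1), some set $Z$ m-separates $i$ and $j$. Let $I$ be the set of vertices that have a directed path to $i$ containing no vertex of $Z$, including $i$ itself. Define $J$ likewise for $j$. These sets are disjoint: a common vertex, chosen with its two directed paths of least total length, would give a path between $i$ and $j$ with no colliders and no vertex in $Z$.

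A bidirected path from $i$ to $j$ within $\mathrm{An}(\{i,j\})$ would therefore contain a segment from some $c\in I$ to some $d\in J$ whose interior avoids $I\cup J$. Each interior vertex is an ancestor of $i$ or $j$ but is in neither $I$ nor $J$, so it is in $\mathrm{An}(Z)$. Extending the segment within $I$ and within $J$ gives a path
$$i\leftarrow\cdots\leftarrow c\leftrightarrow\cdots\leftrightarrow d\to\cdots\to j$$
that is m-connecting given $Z$, a contradiction. ∴

## 4) Parameterizing MAGs

A **linear parameterization** of $G$ is a triple $\theta=(\Lambda,B,\Omega)$ of the following kind.

- $\Lambda$ is a positive definite $U\times U$ matrix whose off-diagonal entry $\lambda_{vw}$ is zero unless $v-w$ is an edge. It is the inverse covariance matrix of $X_U$. Thus non-adjacent members of $U$ have zero partial covariance given the rest of $U$.
- $B$ is a $V\times V$ matrix with $b_{vp}=0$ unless $p\to v$. For $v\in N$ it gives the equation $X_v=\sum_p b_{vp}X_p+\varepsilon_v$.
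- $\Omega$ is a positive definite $N\times N$ matrix whose off-diagonal entry $\omega_{vw}$ is zero unless $v\leftrightarrow w$. It is the covariance matrix of the errors $\varepsilon_N$, which are uncorrelated with $X_U$.

The resulting covariance matrix of $X$ is
$$\Sigma(\theta)=(\mathrm{Id}-B)^{-1}\begin{pmatrix}\Lambda^{-1}&0\\0&\Omega\end{pmatrix}(\mathrm{Id}-B)^{-\top}.\tag{1}$$

Now let $X$ be a centered random vector with any positive definite covariance matrix $\Sigma$, and use covariance as an inner product. Write $L(T)$ for the span of $\{X_t:t\in T\}$, and $r(v\mid T)$ for the **residual** of $X_v$ after orthogonal projection onto $L(T)$. The partial covariance $\mathrm{cov}(X_v,X_w\mid T)$ is the inner product of $r(v\mid T)$ and $r(w\mid T)$. For distinct $v,w\notin T$, one Gram–Schmidt step gives
$$r(v\mid T\cup\{w\})=r(v\mid T)-\frac{\mathrm{cov}(X_v,X_w\mid T)}{\mathrm{var}(X_w\mid T)}\;r(w\mid T).\tag{2}$$
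So if the partial covariance is zero, the new regressor $X_w$ has coefficient zero and leaves the residual unchanged.

We say that $\Sigma$ is **Markov** for $G$ if $\mathrm{cov}(X_v,X_w\mid Z)=0$ whenever $v$ and $w$ are m-separated given $Z$.

For a closed set $A$, an ordering of $A\setminus U$ is **admissible** if no vertex precedes one of its ancestors. The **innovation** of $v$ in such an ordering is $r(v\mid T)$, where $T$ consists of $U$ and the vertices before $v$. The innovations of one ordering are mutually orthogonal.

**Lemma 3:** Let $\Sigma$ be Markov for $G$ and let $A$ be closed. Color $A\setminus U$ red and blue so that no bidirected edge joins a red vertex to a blue one. Then the span $R$ of the red innovations is the same for every admissible ordering.

*Proof.* Any admissible ordering can be sorted into any other by repeatedly exchanging two consecutive vertices on whose order the two disagree. Neither vertex of such a pair is an ancestor of the other, so admissibility is preserved. It is therefore enough to consider one such exchange, of $v$ and $w$. Let $T$ consist of $U$ and the vertices before the pair. Then $S=T\cup\{v,w\}$ is closed. Only the innovations of $v$ and $w$ can change.

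Suppose $v$ and $w$ have the same color. In either order their two innovations span the orthogonal complement of $L(T)$ in $L(S)$, so $R$ is unchanged.

Suppose they have different colors. Neither is in $U$ or has a child in $S$, so a collider path between them within $S$ would have arrowheads at both ends. It would then be a bidirected path in $A\setminus U$, which the coloring excludes. By Lemma 1, $\mathrm{cov}(X_v,X_w\mid T)=0$. By (2), their innovations are $r(v\mid T)$ and $r(w\mid T)$ in either order, so again $R$ is unchanged. ∴

**Theorem 1:** Every positive definite matrix $\Sigma$ that is Markov for a MAG $G$ equals $\Sigma(\theta)$ for some linear parameterization $\theta$ of $G$.

*Proof.* Let $v$ be any vertex. By (M2) and (M3), an edge between $v$ and $x\in C(v)$ has no arrowhead at $x$. So a collider path that starts at $v$ and stays in $C(v)$ is a single edge, and Lemma 1 gives
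$$\mathrm{cov}\big(X_v,X_w\mid C(v)\setminus\{v,w\}\big)=0\quad\text{for all } w\in C(v)\setminus\{v\}\text{ not adjacent to }v.\tag{3}$$

For $v\in U$ we have $C(v)=U$, and (3) says that $\Lambda=(\Sigma_{UU})^{-1}$ has the required zeros. For $v\in N$ put
$$\varepsilon_v=r\big(v\mid C(v)\setminus\{v\}\big).$$
This is orthogonal to $X_U$. The vertices of $C(v)$ adjacent to $v$ are its parents, so by (2) and (3) only parents have non-zero coefficients in this regression. These coefficients define $B$. The covariance matrix $\Omega$ of $\varepsilon_N$ is positive definite, because $\mathrm{Id}-B$ is invertible by acyclicity. Hence $\Sigma$ has the form (1).

It remains to show that $\varepsilon_i\perp\varepsilon_j$ for distinct $i,j\in N$ not joined by a bidirected edge. If one is an ancestor of the other, say $i$ of $j$, then $\varepsilon_i$ lies in $L(C(j)\setminus\{j\})$, to which $\varepsilon_j$ is orthogonal.

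Otherwise $i$ and $j$ are non-adjacent. Let $A=C(i)\cup C(j)$. Color red the vertex $i$ and all vertices joined to it by bidirected paths within $A\setminus U$, and color the rest of $A\setminus U$ blue. By Lemma 2, $j$ is blue. Let $R$ be the space given by Lemma 3.

- In an admissible ordering that lists $C(i)\setminus U$ first, the innovation of $i$ is $\varepsilon_i$. Since $i$ is red, $\varepsilon_i\in R$.
- In one that lists $C(j)\setminus U$ first, the innovation of $j$ is $\varepsilon_j$. Since $j$ is blue, $\varepsilon_j\perp R$.

Hence $\varepsilon_i\perp\varepsilon_j$. ∴

A complete MAG has no m-separations, so it parameterizes every positive definite matrix. Theorem 2 of the 1999 report is thus a special case.

## 5) Curved Exponential Families and Dimension

The centered non-singular normal distributions form a regular exponential family, with natural parameter $\Sigma^{-1}$ up to a linear change of coordinates. A subfamily is a **curved exponential family** of dimension $d$ if its natural parameters are the image of an open subset of $\mathbb R^d$ under a smooth embedding. By this we mean a smooth map, of rank $d$ everywhere, that is a homeomorphism onto its image. (See Kass and Vos 1997. A **locally parameterized** family needs such a description only near each point.)

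**Theorem 2:** Let $G$ be a MAG with $k$ vertices and $m$ non-adjacent pairs. Then $\theta\mapsto\Sigma(\theta)$ is one-to-one, and the distributions $\mathcal N(0,\Sigma(\theta))$ form a curved exponential family of dimension $d=k(k+1)/2-m$.

*Proof.* The triple $\theta$ has one free entry for each vertex and each edge, which makes $d$ in all. These range over an open subset of $\mathbb R^d$, on which (1) is smooth.

Given any positive definite $\Sigma$, invert $\Sigma_{UU}$, regress each $X_v$ with $v\in N$ on its parents, and form the covariance matrix of the residuals. Let $\rho(\Sigma)\in\mathbb R^d$ list the resulting numbers that occupy the free positions of $\Lambda$, $B$ and $\Omega$. The map $\rho$ is smooth on the whole positive definite cone.

Under $\theta$, each parent of $v\in N$ is a linear combination of $X_U$ and the errors of ancestors of $v$ other than $v$. By (M2), none of these ancestors has a bidirected edge to $v$. So $\varepsilon_v$ is orthogonal to the parents of $v$, and the regression recovers the equation for $X_v$. Hence $\rho(\Sigma(\theta))=\theta$.

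It follows that $\theta\mapsto\Sigma(\theta)$ is one-to-one, has a continuous inverse on its image, and has rank $d$ by the chain rule. Composing with the diffeomorphism $\Sigma\mapsto\Sigma^{-1}$ gives the required embedding. ∴

The number $d$ is the one that enters the penalty term of the BIC score.

## 6) Example and Comparison

Consider the MAG with edges $a\to i$, $b\to j$, $a\leftrightarrow j$ and $b\leftrightarrow i$. Its constraints are $\mathrm{cov}(X_a,X_b)=0$ and $\mathrm{cov}(X_i,X_j\mid\{a,b\})=0$. We must show that $\varepsilon_i=r(i\mid\{a\})$ and $\varepsilon_j=r(j\mid\{b\})$ are orthogonal. The red vertices are $b,i$ and the blue ones are $a,j$. The proof passes through the orderings
$$(a,i,b,j),\quad(a,b,i,j),\quad(b,a,i,j),\quad(b,a,j,i),\quad(b,j,a,i).$$
The first and last exchanges are within a color, and the middle two use one constraint each. The first ordering shows that $\varepsilon_i\in R$, and the last that $\varepsilon_j\perp R$.

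### a) *The Proofs of Richardson and Spirtes*

The 1999 proof extends $G$ to a complete MAG and parameterizes that graph. It builds a second model by setting the extra parameters to zero, and matches the two covariance matrices by an induction over pairs of vertices, expanding each covariance in reduced form. It draws on results about inducing paths that the report does not prove. It also uses the converse of Theorem 1, that $\Sigma(\theta)$ is always Markov.

The 2002 paper proves both the theorem and its converse, and is the closest earlier work known to us. We describe its argument from memory. It also starts from a complete graph and removes the extra parameters inductively. For bidirected edges it uses the theory of inducing paths together with an analysis of the inverse of the error covariance matrix.

The construction of the parameters by regression is taken from these papers. The present proof needs no completion of the graph, no second model, no converse, and no formula for a covariance matrix or its inverse in terms of the parameters beyond the definition (1). Each pair of errors is treated without knowing anything about any other pair, so the induction over error covariances is replaced by the sorting of a list. All the separation theory that is needed is in the two proofs of Section 3.

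### b) *Related Ideas*

Shpitser, Evans and Richardson (2018) obtain a parameterization theorem for the larger class of maximal arid graphs, within the theory of nested Markov models. Lemma 3 is a linear analogue of the fact that the factor attached to a bidirected component does not depend on the ordering used to compute it (Tian and Pearl 2002). Richardson *et al.* (2023) prove a related invariance, for their fixing operation, by exchanging two vertices at a time. The local effect of an exchange on a Gram–Schmidt basis is standard, and has been used to speed up searches over orderings (Alipourfard and Gao 2019). We have not seen it used to prove Theorem 1.

The proof of Theorem 2 is the usual left-inverse argument. That the parameters are rational functions of $\Sigma$ is already in the 1999 report; Drton, Foygel and Sullivant (2011) treat more general graphs.

## 7) References

Alipourfard, B. and Gao, J. X. (2019). Solving all regression models for learning Gaussian networks using Givens rotations. arXiv:1901.07643.

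Drton, M., Foygel, R. and Sullivant, S. (2011). Global identifiability of linear structural equation models. Annals of Statistics, 39, 865–886.

Kass, R. E. and Vos, P. W. (1997). Geometrical Foundations of Asymptotic Inference. Wiley, New York.

Lauritzen, S. L., Dawid, A. P., Larsen, B. N. and Leimer, H.-G. (1990). Independence properties of directed Markov fields. Networks, 20, 491–505.

Richardson, T. S., Evans, R. J., Robins, J. M. and Shpitser, I. (2023). Nested Markov properties for acyclic directed mixed graphs. Annals of Statistics, 51, 334–361. arXiv:1701.06686.

Richardson, T. and Spirtes, P. (1999). Parameterizing and scoring mixed ancestral graphs. Technical Report CMU-PHIL-102, Carnegie Mellon University.

Richardson, T. and Spirtes, P. (2002). Ancestral graph Markov models. Annals of Statistics, 30, 962–1030.

Shpitser, I., Evans, R. J. and Richardson, T. S. (2018). Acyclic linear SEMs obey the nested Markov property. Proc. 34th Conference on Uncertainty in Artificial Intelligence.

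Tian, J. and Pearl, J. (2002). On the testable implications of causal models with hidden variables. Proc. 18th Conference on Uncertainty in Artificial Intelligence.

Verma, T. and Pearl, J. (1990). Equivalence and synthesis of causal models. Proc. 6th Conference on Uncertainty in Artificial Intelligence.
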